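# Space Bounds for Zero-Error Strong K-Set Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong $k$-set structure reads insertions and deletions, lists the items present with their frequencies if there are at most $k$ of them, and reports overflow otherwise. We ask for the leading constant in its space when it may never give a wrong answer. We consider strict streams of unrestricted length over $N$ items, with frequencies at most $M=\lfloor N^\mu\rfloor$, where $k$ and $\mu>0$ are fixed and $N\to\infty$. For $k=1$, the optimal deterministic space is
$$\Big(2+2\mu+\min_{r=1,2,\dots}(r\mu+2/r)+o(1)\Big)\log N\ \text{ bits}.$$
For every $k$, the optimal space of a Las Vegas structure with a fixed failure probability in $(0,1)$ is $(k+1+2\sqrt{2k\mu}+O(k\mu)+o(1))\log N$ bits. The lower bounds hold for all algorithms, linear or not. We also give a deterministic but non-explicit structure of $O(k\log N+k^2\log(2kM))$ bits for all $k$, $N$ and $M$.

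## 1 Introduction

Suppose that a gateway sees sessions being opened and closed, and must say with certainty whether all open sessions belong to one host, and to which. If a single host is promised, two counters identify it. Without the promise, a third counter is used to check that the variance of the identifiers is zero. Ganguly and Majumder [9] extend this test to $k$ items by means of a Hankel matrix of power sums. They call a structure *weak* if it relies on the promise and *strong* if it checks it.

They show that the check costs $\Omega(N)$ bits when frequencies can be negative. This paper asks what it costs when they cannot. The answer is governed by convex geometry. For example, when $M=N$, a weak 1-set needs $(2+o(1))\log N$ bits and a strong 1-set needs $(7+o(1))\log N$ bits.

### 1.1 Data Streaming Model

An update $(i,v)$ adds the integer $v$ to the frequency $f_i$ of an item $i\in\{1,\dots,N\}$. All streams are *strict*, with $0\le f_i\le M$ at all times. Their length is unrestricted, and our lower bound uses very long streams of updates with $v=\pm1$. Logarithms are to base 2.

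A deterministic structure is an automaton whose state changes with each update and determines its answer. An automaton with $Q$ states uses $\log Q$ bits.

### 1.2 *K*-set structure

**Definition 1.** *The correct answer for a stream is its frequency vector if at most $k$ frequencies are non-zero, and* NIL *otherwise. A zero-error strong $k$-set structure with failure probability $\delta$ is a distribution over automata such that (a) on every stream, each automaton returns the correct answer or* FAIL*, and (b) for every fixed stream, the probability of* FAIL *is at most $\delta$. We write $\mathrm{sp}_{k,\delta}(N,M)$ for the least $\log Q$ for which this is possible with at most $Q$ states per automaton.* □

The case $\delta=0$ is the deterministic strong $k$-set of [9]. For $0<\delta<1$ we call the structure *Las Vegas*.

### 1.3 Previous work

The variance test appears in [6, 7]. The exact power sums of [9] give a strong $k$-set with $O(k^2\log N+k\log M)$ bits. Sparse matrices for non-negative compressed sensing [14] give one with $O(k\log(N/k))$ counters of $O(\log(MN))$ bits each. The lower bound in [9] counts the possible answers, which gives $k\log(MN)-O(1)$ for fixed $k$. We know of no better bound in the literature. If wrong answers are allowed with constant probability, a random linear fingerprint attains it.

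Lemmas 4 and 7 of [9] propose shorter counters, obtained from finite fields and from rounding. We do not use them as a baseline for strong $k$-sets. The rank test relies on positive definiteness, which is lost in a finite field. In the rounded version, the positive and negative parts of a $2k$-th finite difference near $N$ have $k+1$ and $k$ items, yet their counters differ by $O_k(N^{-2k})$. For large $k$ this is below the precision that is kept.

### 1.4 Contributions

Fix $k$, $\delta<1$ and $\mu>0$, and let $M=\lfloor N^\mu\rfloor$. Put
$$\sigma_k(\mu)=k+1+2\mu+\min_{r=1,2,\dots}\Big(r\mu+\frac{2k}{r}\Big).\tag{1}$$
We prove that every zero-error strong $k$-set needs $(\sigma_k(\mu)-o(1))\log N$ bits (Theorem 1).

For $k=1$, a deterministic structure attains this bound for every $\mu$ (Theorem 2). The optimal constant is therefore piecewise linear in $\mu$, with infinitely many breakpoints $\mu=2/(r(r+1))$.

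| Range of $\mu$ | Optimal constant | Counters used |
|---|---|---|
| $\mu\ge1$ | $4+3\mu$ | 3 (the power sums) |
| $1/3\le\mu\le1$ | $3+4\mu$ | 4 |
| $1/6\le\mu\le1/3$ | $8/3+5\mu$ | 5 |

For every $k$, a Las Vegas structure comes within $3k\log M$ bits of the bound (Theorem 3). This determines the first two terms, $k+1+2\sqrt{2k\mu}$, of the Las Vegas constant as $\mu\to0$.

We do not determine the deterministic constant for $k\ge2$. We show that $O(k\log N+k^2\log(2kM))$ bits suffice, which is optimal up to an absolute factor when $(2kM)^k\le N$ (Theorem 4).

### 1.5 Organization

Section 2 describes the problems from which we borrow ideas. Section 3 proves the lower bound. Sections 4 and 5 give the structures, and Section 6 concludes. Appendices A and B prove the sumset estimate behind the lower bound. Appendix C states the published results that we use.

## 2 Related Problems

### 2.1 Non-Averaging Sets

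Suppose that a structure stores $\sum f_i$ and $\sum f_ia_i$. If $a_i$ is the average of $t$ other weights, then $t$ copies of item $i$ cannot be told apart from those other items. Behrend [3] avoids averages by placing points on a sphere, and Section 4 builds on his idea.

Pham and Zakharov [16] proved that the largest non-averaging subset of $\{1,\dots,n\}$ has size $n^{1/4+o(1)}$. They use the structure theorem of [4] to put the set in approximately convex position. They then run a density increment with the exponent $(d-1)/(d+1)$ familiar from Andrews' theorem on lattice polytopes.

This is the closest earlier work to our Lemma 4, and we follow its strategy. Their theorem concerns distinct summands in an integer box. We need an arbitrary abelian group, a limited number of repeated summands, and a family of $k$-sets in place of a set of points.

### 2.2 Automata and Linear Sketches

Ganguly [8] and Li, Nguyen and Woodruff [15] turn streaming automata into linear sketches by passing to recurrent states, as we do. Their streams have very large intermediate frequencies. Kallaugher and Price [13] show that the general equivalence can fail when frequencies are bounded at all times. Section 3 therefore gives a direct reduction that stays within $[0,M]$ and preserves the leading constant.

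## 3 Lower Bounds

Fix a zero-error strong $k$-set structure with at most $Q$ states and failure probability $\delta<1$. Put
$$c=\lfloor M/2\rfloor,\qquad \Delta=\lfloor c/3\rfloor,\qquad m=\Big\lfloor\frac{\Delta}{\log Q+3}\Big\rfloor,$$
and assume that $m\ge1$.

### 3.1 From streams to cycles

A *walk* is a finite sequence of unit updates. Its *total* is the sum of these updates in $\mathbb Z^N$. Its *radius* is the largest $\ell_\infty$ norm of a partial sum. When all frequencies equal $c$, any walk of radius at most $c$ is a legal continuation of the stream.

Given an automaton and a state $q$, a *cycle* is a walk that takes $q$ to $q$. For each $x\in\{0,\dots,\Delta\}^N$, fix a walk $w_x$ of insertions with total $x$. Write $x\approx x'$ if $w_x$ and $w_{x'}$ take $q$ to the same state. This equivalence relation has at most $Q$ classes.

**Lemma 1.** *There are an automaton, a state $q$ and a family $\mathcal F$ of at least $(1-\delta)\binom Nk$ sets of $k$ items with the following properties.*

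*(a) If $x\approx x'$, then $x-x'$ is the total of a cycle of radius at most $2\Delta$.*

*(b) If a cycle of radius at most $c$ has total $v$, and $v_i\ge0$ for all $i$ outside some $T\in\mathcal F$, then $v=0$.*

*Proof.* Call a walk a *loop* if it has total $0$ and radius at most $\Delta$. Call a state *recurrent* if, whenever a loop leads from it to another state, some loop leads back. From every state some loop leads to a recurrent state, and loops take recurrent states to recurrent states.

Start the stream by inserting $c$ copies of every item. There are finitely many automata with at most $Q$ states. Appending a suitable loop for each of them in turn gives one stream $\mathcal S$ that leaves all of them in recurrent states.

For a $k$-set $T$, let $\mathcal S_T$ be $\mathcal S$ followed by the deletion of $c$ copies of every item outside $T$. By averaging, some automaton of the structure answers $\mathcal S_T$ correctly for a fraction at least $1-\delta$ of the sets $T$. Let $\mathcal F$ consist of these sets, and let $q$ be the state of this automaton after $\mathcal S$.

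(a) Let $\bar w_{x'}$ be the walk that undoes $w_{x'}$. Since $w_{x'}\bar w_{x'}$ is a loop, there is a loop $w$ such that $w_{x'}\bar w_{x'}w$ takes $q$ to $q$. Then $w_x\bar w_{x'}w$ is also a cycle. It has total $x-x'$ and radius at most $2\Delta$.

(b) Insert the cycle into $\mathcal S_T$ just after $\mathcal S$. The final deletions remain legal because $v_i\ge0$ outside $T$. The automaton returns the same vector as before, while the true vector has changed by $v$. It never errs, so $v=0$. □

### 3.2 From cycles to a group

**Definition 2.** *Suppose that each item $i$ is assigned an element $a_i$ of an abelian group. Let $\mathcal F$ be a non-empty family of $k$-sets of items, with union $I(\mathcal F)$. The family is $m$-certified if there is no non-zero $v\in\mathbb Z^{I(\mathcal F)}$ with $\|v\|_1\le m$ and $\sum v_ia_i=0$ whose negative entries all lie in one member of $\mathcal F$. We write $\Sigma_h(\mathcal F)$ for the set of sums of at most $h$ elements $a_i$ with $i\in I(\mathcal F)$, repetitions allowed.* □

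Let $D=\{x-x':x\approx x'\}$, so that $D=-D$. Let $L$ be the lattice generated by the vectors of $D$ with $\ell_1$ norm at most $m$. We work in the group $\mathbb Z^N/L$, where $a_i$ is the image of the unit vector $e_i$.

A vector of $L$ may be a sum of very many generators. The next lemma arranges the corresponding cycles so that the stream stays legal.

**Lemma 2.** *The family $\mathcal F$ of Lemma 1 is $m$-certified in $\mathbb Z^N/L$.*

*Proof.* By Lemma 1(b), it suffices to show that every $v\in L$ with $\|v\|_1\le m$ is the total of a cycle of radius at most $c$.

Let $J$ be a maximal set of items that supports no non-zero vector of $D$ with entries in $\{0,\pm1\}$. The $0/1$ vectors supported on $J$ are pairwise inequivalent, so $|J|\le\log Q$. For $i\notin J$, maximality gives a vector $d_i\in D$ with entries in $\{0,\pm1\}$, supported on $J\cup\{i\}$, whose $i$-th entry is 1. Put $d_i=0$ for $i\in J$. The linear map
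$$\psi(u)=u-\sum_iu_id_i$$
takes values in $\mathbb Z^J$ and satisfies $\|\psi(u)\|_\infty\le\|u\|_1$.

If $\|u\|_1\le m$, then $u-\psi(u)$ and its negative are sums of at most $m$ vectors $\pm d_i$. By Lemma 1(a), both are totals of cycles of radius at most $2\Delta+m$. Hence, for each generator $g$ of $L$, the vector $\psi(g)$ is the total of a cycle of radius at most $2\Delta+2m$.

Write $v=g_1+\dots+g_t$ as a sum of generators. The vectors $\psi(g_1),\dots,\psi(g_t),-\psi(v)$ lie in $\mathbb R^J$, have $\ell_\infty$ norm at most $m$, and sum to zero. Order them by the Steinitz lemma (Fact 1) and then remove $-\psi(v)$. All partial sums of the remaining sequence have norm at most $(|J|+1)m$.

Concatenate the cycles for the $\psi(g_j)$ in this order, and append the cycle for $v-\psi(v)$. The result has total $v$ and radius at most $2\Delta+(|J|+3)m\le c$. □

### 3.3 Counting states

Short sums that differ in the group lead to different states. We gain a further factor of order $N$ by stacking boxes along an increasing chain. The greedy step below is the standard one of Erdős and Heilbronn [5].

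**Lemma 3.** *Let $h$ be a positive integer with $2h(\log Q+1)\le m$. Suppose that $|\Sigma_h(\mathcal F')|\ge\beta$ for every $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\ge|\mathcal F|/2$. Then*
$$Q\ge\lfloor(1-\delta)N/k\rfloor\,(\beta/2-1).$$

*Proof.* Let $s_0=\lfloor(1-\delta)N/k\rfloor$. We construct vectors $0=b_0\le b_1\le\dots\le b_{s_0}$ such that $\|b_{s+1}-b_s\|_1\le m$, all entries are at most $3m\le\Delta$, and each integer box $[b_s,b_{s+1}]$ has more than $\beta/2$ images in the group.

Suppose that $b_s$ is given, with $s<s_0$. At most $s/2$ of its entries exceed $2m$. These items meet at most $\frac{sk}{2N}\binom Nk\le|\mathcal F|/2$ members of $\mathcal F$. Let $\mathcal F'$ consist of the other members.

Start with $u=0$, and let $X$ denote the image of the box $[0,u]$. Suppose that $|X|\le\beta/2$. Since $\sum_z|X\cap(X+z)|=|X|^2$, some $z\in\Sigma_h(\mathcal F')$ satisfies $|(X+z)\setminus X|\ge|X|/2$. The left side is subadditive in $z$. So some $i\in I(\mathcal F')$ satisfies
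$$|(X+a_i)\setminus X|\ge|X|/(2h).$$
Add $e_i$ to $u$, which replaces $X$ by $X\cup(X+a_i)$, and repeat.

The size of $X$ at least doubles every $2h$ steps. As long as $\|u\|_1\le m$, equivalent points of the box have the same image, so $|X|\le Q$. The process therefore stops within $m$ steps, with $|X|>\beta/2$. Put $b_{s+1}=b_s+u$.

In each box $[b_s,b_{s+1}]$, choose more than $\beta/2$ points with distinct images, and discard $b_{s+1}$ if it was chosen. Two chosen points of the same box are inequivalent by the definition of $L$. Two chosen points of different boxes differ by a non-zero vector with no negative entry, so they are inequivalent by Lemma 1. □

### 3.4 The size of the sumsets

For $\tau>0$, put
$$\Lambda(\tau)=\min_{n=3,4,\dots}\Big(n\tau+\frac n{n-2}\Big).$$
Informally, $n$ is the number of counters that the group contains. Each counter must have room for $|\mathcal F|^\tau$ additions, and convexity forces the volume $|\mathcal F|^{n/(n-2)}$ on top of this.

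**Lemma 4.** *Fix $k$, $\tau>0$ and $0<\lambda<\Lambda(\tau)$. If $|\mathcal F|$ is sufficiently large and $\mathcal F$ is $(|\mathcal F|^\tau\log|\mathcal F|)$-certified in some abelian group, then $|\Sigma_h(\mathcal F)|\ge|\mathcal F|^\lambda$ for $h=2\lfloor|\mathcal F|^\tau\rfloor$.*

*Proof.* See Appendix A. □

**Theorem 1.** *Fix $k\ge1$, $0\le\delta<1$ and $\mu>0$. For $M=\lfloor N^\mu\rfloor$ and $N\to\infty$,*
$$\mathrm{sp}_{k,\delta}(N,M)\ge(\sigma_k(\mu)-o(1))\log N.$$

*Proof.* We may assume that $\log Q=O(\log N)$, so that $m=N^{\mu-o(1)}$. Fix $0<\mu'<\mu$, put $\tau=\mu'/k$, and fix $0<\lambda<\Lambda(\tau)$. For large $N$, the value $h=2\lceil N^{\mu'}\rceil$ is allowed in Lemma 3.

Each family $\mathcal F'$ in that lemma has between $\Omega(N^k)$ and $N^k$ members, and is $m$-certified by Lemma 2. Lemma 4 applies to it, so we may take $\beta=\Omega(N^{k\lambda})$. Hence $Q=\Omega(N^{1+k\lambda})$.

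The function $\Lambda$ is concave on $(0,\infty)$ and therefore continuous. Let $\lambda\to\Lambda(\tau)$ and $\mu'\to\mu$. Substituting $n=r+2$ shows that $1+k\Lambda(\mu/k)=\sigma_k(\mu)$. □

In [9], a Las Vegas structure never fails and its space is a random variable. Theorem 1 also bounds the expected peak space of such a structure on a worst-case stream. To see this, make it fail when it exceeds $1+\varepsilon$ times that expectation, and apply Markov's inequality with $\delta=1/(1+\varepsilon)$.

## 4 *K*-set structure

Fix an integer $r\ge1$ and let $B=\lceil N^{1/r}\rceil$. Let $x(i)\in\{0,\dots,B-1\}^r$ be the vector of base-$B$ digits of $i-1$. Give each item a *label* $\eta(i)\in\{0,\dots,P-1\}$, to be specified below. With the convention $0^0=1$, we keep the counters
$$
\begin{aligned}
l_j&=\sum_if_i\,\eta(i)^j, && 0\le j<2k,\\
l_{j,t}&=\sum_if_i\,\eta(i)^jx_t(i), && 0\le j<k,\ 1\le t\le r,\\
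l_*&=\sum_if_i\big(\eta(i)^{2k}+\|x(i)\|_2^2\big).
\end{aligned}\tag{2}
$$
Only $l_*$ is quadratic in the digits, and all $k$ items share it.

### 4.1 Basic Properties

Call a frequency vector *separated* if it has at most $k$ items and their labels are distinct.

**Lemma 5.** *If $f'$ is separated and a non-negative vector $f$ has the same counters, then $f=f'$.*

*Proof.* If $f'=0$, then $l_0=0$ gives $f=0$. Otherwise, let $T$ be the support of $f'$. Choose a monic polynomial $p$ of degree $k$ whose roots are exactly the labels of $T$, repeating a root if necessary. Choose a polynomial map $\varphi:\mathbb R\to\mathbb R^r$ of degree less than $k$ with $\varphi(\eta(i))=x(i)$ for $i\in T$. The function
$$g(i)=p(\eta(i))^2+\|x(i)-\varphi(\eta(i))\|_2^2$$
is non-negative and vanishes exactly on $T$.

Expanding the squares shows that $\sum_if_ig(i)$ is $l_*$ plus a linear combination of the other counters. It therefore equals $\sum_if'_ig(i)=0$, so $f$ is supported on $T$. The counters $l_0,\dots,l_{|T|-1}$ now determine $f$ through a Vandermonde system. □

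### 4.2 Implementing k-sets

Store $l_0$ modulo $NM+1$. Store every other counter modulo $kMw+1$, where $w$ is the largest coefficient of an $f_i$ in that counter. If $l_0>kM$, the answer is NIL. Otherwise, every stored residue equals the true value of its counter. For fixed $k$ and $r$, the space is
$$(kr+2k+1)\log M+(k+1+2/r)\log N+O(\log 2P).\tag{3}$$

To answer a query with $l_0\le kM$, try every set of at most $k$ labels. Solve the Vandermonde systems given by $l_j$ and $l_{j,t}$ for a frequency and a digit vector at each label. If the result is a separated vector that reproduces all the counters, return it. This answer is correct by Lemma 5, and it is found whenever $f$ is separated.

If no vector is found, examine the Hankel matrix $(l_{a+b})_{0\le a,b<k}$, as in [9]. Its quadratic form sends a polynomial $p$ of degree less than $k$ to $\sum_if_i\,p(\eta(i))^2$. So it is non-singular exactly when at least $k$ labels are present. In that case return NIL, which is correct because $f$ is not separated. Otherwise return FAIL.

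For $k=1$, take $\eta\equiv0$. The counter $l_1$ then takes no space, and the procedure never fails. The space is $(r+2)\log M+(2+2/r)\log N+O(1)$. Choosing the best $r$ and comparing with Theorem 1 gives the following result.

**Theorem 2.** *Fix $\mu>0$ and $0\le\delta<1$. For $M=\lfloor N^\mu\rfloor$ and $N\to\infty$,*
$$\mathrm{sp}_{1,\delta}(N,M)=\Big(2+2\mu+\min_{r=1,2,\dots}\big(r\mu+2/r\big)+o(1)\Big)\log N.$$
*A deterministic linear structure attains the bound.* □

### 4.3 A Las Vegas structure

For general $k$, choose $P$ uniformly among the first $\lceil k^2\delta^{-1}\log N\rceil$ primes, and put $\eta(i)=i\bmod P$. Then $\log P=O(\log\log N)$, so even storing $P$ does not affect the leading constant.

Two distinct items have the same label for at most $\log N$ primes. Thus any fixed set of at most $k$ items has distinct labels with probability at least $1-\delta$. Apply this to the support of $f$ if it has at most $k$ items, and to any $k$ of its items otherwise. In either case, the procedure does not fail when these labels are distinct.

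Taking $r=\lceil\sqrt{2/(k\mu)}\,\rceil$ in (3) gives $kr\mu+2/r\le2\sqrt{2k\mu}+k\mu$. In the other direction, the minimum in (1) is at least $2\sqrt{2k\mu}$. We have proved the following.

**Theorem 3.** *Fix $k\ge1$, $0<\delta<1$ and $\mu>0$. For $M=\lfloor N^\mu\rfloor$ and $N\to\infty$,*
$$2\mu-o(1)\ \le\ \frac{\mathrm{sp}_{k,\delta}(N,M)}{\log N}-\big(k+1+2\sqrt{2k\mu}\big)\ \le\ (3k+1)\mu+o(1).\qquad\square$$

## 5 *K*-set structure using a Gram matrix

The Hankel matrix of [9] is $\sum_if_i\,x(i)x(i)^T$ with $x(i)=(1,i,\dots,i^k)^T$. Any $k+1$ of these vectors are independent, at the price of long entries. It is enough that no $2k$ of them lie in a $k$-dimensional subspace, and this can be achieved with much shorter entries. Such sets are called subspace-evasive. The following existence argument is standard [12, 17].

Let $p$ be a prime with $(2N)^{2/k}\le p\le2(2N)^{2/k}$.

**Lemma 6.** *There are vectors $x(1),\dots,x(N)\in\{0,\dots,p-1\}^{2k}$, described by $O(k\log N+k^2)$ bits in total, any $2k$ of which have rank greater than $k$ over $\mathbb R$.*

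*Proof.* Identify $\mathbb F_p^{2k}$ with a field, and the items with distinct elements of that field. Let $x$ be a uniformly random polynomial of degree less than $2k$ over it. Its values at any $2k$ items are independent and uniform.

If these values have rank at most $k$ over $\mathbb F_p$, then some $k$ of them span the rest. This has probability at most $\binom{2k}{k}p^{-k^2}<N^{-2k}$. By the union bound, some polynomial avoids this event for all sets of $2k$ items. The rank over $\mathbb R$ is at least the rank modulo $p$. □

The structure keeps three things:

- the total $l_0=\sum_i f_i$;
- the matrix $Y=\sum_if_i\,x(i)x(i)^T$, with entries modulo $kMp^2$;
- the power sums $\sum_if_i\,i^j$ for $0\le j<4k$, modulo a prime in $(\max(M,N),2\max(M,N)]$.

If $l_0>kM$, return NIL. Otherwise $Y$ is known exactly. Since $f\ge0$, its column space is the span of the vectors $x(i)$ of the items present. If its rank exceeds $k$, return NIL.

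In the remaining case, Lemma 6 shows that fewer than $2k$ items are present. Two such frequency vectors differ in fewer than $4k$ places, so the power sums determine $f$, and hence the answer. The matrix has $O(k^2)$ entries of $O(\log(2kM)+k^{-1}\log N)$ bits each. This proves the following.

**Theorem 4.** *For all $k$, $N$ and $M$, there is a deterministic strong $k$-set structure for strict streams that uses $O(k\log N+k^2\log(2kM))$ bits.* □

The polynomial in Lemma 6 is found by exhaustive search. When $(2kM)^k\le N$, the space is $O(k\log N)$, which matches the counting bound up to an absolute factor.

## 6 Conclusions

For frequency bounds $M=\lfloor N^\mu\rfloor$, we have determined the leading constant in the space of a strong 1-set. For Las Vegas strong $k$-sets, we have determined it up to $O(k\mu)$. The deterministic constant for $k\ge2$ remains open, as does the question of whether Theorem 1 holds for streams of polynomial length.

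## A Proof of Lemma 4

From a sequence of counterexamples, we construct a measure that contradicts the following lemma. A *convex body* is a compact convex set with non-empty interior.

**Lemma 7.** *Let $\nu$ be a compactly supported probability measure on $(\mathbb R^n)^k$. Let $Y\subseteq\mathbb R^n$ be the set of all components $y_j$ of tuples in its support. Suppose that the following hold for some real $b$ and some $\kappa>0$.*

*(i) For each $(y_1,\dots,y_k)$ in the support, some non-zero linear functional is non-negative on $Y$ and vanishes at $y_1,\dots,y_k$.*

*(ii) Every convex body $K\ni0$ with $\nu(K^k)>0$ satisfies $\operatorname{vol}K\ge\kappa\,\nu(K^k)^b$.*

*Then $n\ge3$ and $b\ge n/(n-2)$.*

*Proof.* See Appendix B. □

**Extremal families.** Write $\Sigma(\mathcal F)$ for $\Sigma_{2\lfloor|\mathcal F|^\tau\rfloor}(\mathcal F)$. Suppose that Lemma 4 fails for a sequence of families whose sizes tend to infinity. All limits below are taken along this sequence, and implied constants do not depend on the position in it.

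Fix $\lambda'$ with $\lambda<\lambda'<\Lambda(\tau)$. Replace each family by a non-empty subfamily that minimizes $|\Sigma(\mathcal F)|/|\mathcal F|^{\lambda'}$. The minimum tends to zero, so the new sizes still tend to infinity. Each new family is again $(|\mathcal F|^\tau\log|\mathcal F|)$-certified, and
$$|\Sigma(\mathcal F')|\ge(|\mathcal F'|/|\mathcal F|)^{\lambda'}\,|\Sigma(\mathcal F)|\qquad\text{for all }\emptyset\ne\mathcal F'\subseteq\mathcal F.\tag{4}$$

From now on, let $h=\lfloor|\mathcal F|^\tau\rfloor$ and $X=\Sigma_h(\mathcal F)$, so that $X+X=\Sigma(\mathcal F)$. A subfamily $\mathcal F'$ of size $\lfloor3^{-1/\tau}|\mathcal F|\rfloor$ eventually has $\Sigma(\mathcal F')\subseteq X$. By (4), $|X+X|=O(|X|)$.

**Coordinates.** Apply Fact 2 to $X$. It gives a group $\Gamma=\mathbb Z^n\times H$, a homomorphism $\pi$, and a box $\Pi$ with parameters $\ell_1,\dots,\ell_n$. For $i\in I(\mathcal F)$, let $\tilde a_i\in\Pi\times H$ be the preimage of $a_i$.

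Every sum of at most $h$ elements $\tilde a_i$ lies in $\Pi\times H$. Indeed, by induction on the number of terms, the sum lies in $(\Pi+\Pi)\times H$, where $\pi$ is injective. Its image lies in $X$ and so has a preimage in $\Pi\times H$, which must be the sum itself. Let $\tilde X$ be the set of these sums. Then $|\tilde X|=|X|$.

In particular, $h\tilde a_i\in\Pi\times H$. So every coordinate with $\ell_j<h$ vanishes on all the $\tilde a_i$, and we delete such coordinates. All remaining $\ell_j$ tend to infinity. Pass to a subsequence on which $n$ is constant, and put
$$W=|H|\,\ell_1\cdots\ell_n=O(|X|).$$

Define the homomorphism $\xi:\Gamma\to\mathbb R^n$ by $\xi(z,u)=(z_1/\ell_1,\dots,z_n/\ell_n)$. Put $x_i=h\,\xi(\tilde a_i)\in[-1,1]^n$. A uniformly random $T\in\mathcal F$, listed in increasing order, gives a random tuple $(x_i)_{i\in T}$. Along a further subsequence, its distribution converges weakly to a probability measure $\nu$. Every tuple in the support of $\nu$ is a limit of such tuples.

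**Condition (i).** Fix $(y_1,\dots,y_k)$ in the support of $\nu$. Choose members $T\in\mathcal F$ whose tuples converge to it, and items $i_0\in I(\mathcal F)\setminus T$. Call a combination $\sum v_i\tilde a_i$ *admissible* if $\|v\|_1=O(h)$ and $v_i\ge0$ for $i\notin T$.

Suppose that (i) fails for this tuple, as it does if $n=0$. Then the convex cone generated by $Y$ and $-y_1,\dots,-y_k$ lies in no closed half-space, so it is all of $\mathbb R^n$. Thus any fixed $t\in\mathbb R^n$ is a finite combination of these generators with coefficients $\alpha\ge0$. Replace each point of $Y$ by an item approximating it, each $y_j$ by the corresponding item of $T$, and each $\alpha$ by $\lfloor\alpha h\rfloor$. This gives an admissible $u$ with $\xi(u)\to t$.

In this way, choose admissible $u_0,u_1,\dots,u_n$ with
$$\xi(u_0)\to(-3,\dots,-3),\qquad\xi(u_j)\to e_j\quad(1\le j\le n).$$
Adding $\tilde a_{i_0}$ to $u_0$ does not change its limit. We may therefore assume that $i_0$ has a positive coefficient in $u_0$.

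The quotient $\bar\Gamma=\Gamma/\langle u_1,\dots,u_n\rangle$ has order
$$W\,|\det(\xi(u_1),\dots,\xi(u_n))|=(1+o(1))W.$$
Suppose that two elements of $u_0+\tilde X$ differ by $\sum c_ju_j$. Since $\xi(\tilde X)\subseteq[-1,1]^n$, the integers $c_j$ eventually satisfy $|c_j|\le2$. So the image of $u_0+\tilde X$ in $\bar\Gamma$ has at least $|X|/5^n=\Omega(|\bar\Gamma|)$ elements.

By Fact 3, there are $z_1,\dots,z_s\in u_0+\tilde X$ with $1\le s=O(1)$, and integers $c_j$, such that
$$z_1+\dots+z_s+c_1u_1+\dots+c_nu_n=0.\tag{5}$$
Eventually each $\xi(z_t)$ lies in $[-5,-1]^n$. Applying $\xi$ to (5) then gives $1\le c_j\le5s$ for every $j$.

The left side of (5) is therefore an admissible combination in which $i_0$ has a positive coefficient. Applying $\pi$ gives a non-zero relation of $\ell_1$ norm $O(h)$ whose negative entries lie in $T$. This is impossible, because $\mathcal F$ is $(h\log|\mathcal F|)$-certified. So (i) holds, and $n\ge1$.

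**Condition (ii).** Let $K\ni0$ be a convex body with $\alpha=\nu(K^k)>0$. Choose a convex body $K'$ that contains $K$ in its interior and has $\operatorname{vol}K'\le2\operatorname{vol}K$. By weak convergence, there is eventually a subfamily $\mathcal F'$ of size $\lceil\alpha|\mathcal F|/2\rceil$ with $x_i\in K'$ for all $i\in I(\mathcal F')$.

Eventually $2\lfloor|\mathcal F'|^\tau\rfloor\le2\alpha^\tau h$. Since $K'$ is convex and contains $0$, every element of $\Sigma(\mathcal F')$ has a preimage in $\xi^{-1}(2\alpha^\tau K')$. All the $\ell_j$ tend to infinity, so the number of points in this set is asymptotically $W$ times the volume of $2\alpha^\tau K'$. Together with (4), this gives
$$(\alpha/2)^{\lambda'}|X|\le|\Sigma(\mathcal F')|\le(1+o(1))\,W\,(2\alpha^\tau)^n\operatorname{vol}K'.$$
As $W=O(|X|)$, condition (ii) holds with $b=\lambda'-n\tau$ and a constant $\kappa$ independent of $K$.

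Lemma 7 now gives $n\ge3$ and $\lambda'\ge n\tau+n/(n-2)\ge\Lambda(\tau)$. This contradicts the choice of $\lambda'$. □

## B Proof of Lemma 7

Condition (i) requires $n\ge1$. For every linear hyperplane $E$,
$$\nu(E^k)=0.\tag{6}$$
Otherwise, thin convex neighborhoods $K$ of a large ball in $E$ would have volume tending to zero, while $\nu(K^k)^b$ stayed bounded away from zero. This would contradict (ii). If $n=1$, then (i) forces all $y_j=0$, contrary to (6). So $n\ge2$.

For a tuple $y$ in the support, put $z=y_1+\dots+y_k$. Fix one non-zero functional $u$ that is non-negative on $Y$. Scale it so that $u(z+y_j)\le1$ for all $j$, throughout the support. If $u(z)=0$, then all the $y_j$ lie in $\ker u$. By (6), there is therefore a $\theta>0$ such that $u(z)\ge\theta$ with probability at least $1/2$. Call the tuples of the support that satisfy this inequality *good*.

For a good tuple, define the following points of the affine hyperplane $\{u=1\}$:
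$$p=\frac z{u(z)},\qquad p_j=\frac{z+y_j}{u(z+y_j)}.$$
Since $\sum_j(z+y_j)=(k+1)z$, the point $p$ is a convex combination of the $p_j$, with every weight at least $1/(k+1)$.

Let $\Omega$ be the convex hull of the points $p_j$ of all good tuples. It is compact. It also has dimension $n-1$, since otherwise the vectors $z$ and $z+y_j$ of all good tuples would lie in one linear hyperplane, contrary to (6). For a good tuple, the functional given by (i) is non-negative on $\Omega$, vanishes at $p$, and is not identically zero on $\{u=1\}$. Hence $p$ lies on the relative boundary of $\Omega$.

Let $t>0$ be small, and apply Fact 4 to $\Omega$ with $d=n-1$. Some cap $C$ of volume $O(t)$ contains $p$ for a set of good tuples of measure at least $\kappa_1t^{(n-2)/n}$, where $\kappa_1>0$ does not depend on $t$.

Write $C=\Omega\cap\{\phi\le s\}$, where $\phi$ is affine and has minimum $0$ on $\Omega$. If $p\in C$, then every $p_j$ lies in
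$$C'=\Omega\cap\{\phi\le(k+1)s\}.$$
This set is contained in the dilation of $C$ by the factor $k+1$ about a minimizer of $\phi$. So it also has volume $O(t)$.

The pyramid $A=\operatorname{conv}(\{0\}\cup C')$ contains $z$ and every $z+y_j$. Thus the convex body $K=A-A$ contains $0$ and every $y_j$. By Fact 5,
$$\operatorname{vol}K=O(t),\qquad\nu(K^k)\ge\kappa_1t^{(n-2)/n}.$$

Now let $t\to0$ in (ii). If $b\le0$, then (ii) gives $\operatorname{vol}K\ge\kappa$, which is false for small $t$. So $b>0$ and $t^{b(n-2)/n}=O(t)$. This forces $b(n-2)/n\ge1$, which gives both conclusions. □

## C Review of the results used

**Fact 1** (Steinitz lemma [11]). Suppose that finitely many vectors in a $d$-dimensional normed space have norm at most $m$ and sum to zero. Then they can be ordered so that every partial sum has norm at most $dm$.

**Fact 2** (Freiman's theorem for abelian groups). For each $K$ there is a $C$ with the following property. Let $X\ni0$ be a finite subset of an abelian group $G$ with $|X+X|\le K|X|$. Then there are a finite subgroup $H$ of $G$, an integer $0\le n\le C$, positive integers $\ell_1,\dots,\ell_n$, and a homomorphism $\pi:\mathbb Z^n\times H\to G$ such that the box $\Pi=\{z\in\mathbb Z^n:|z_j|\le\ell_j\text{ for all }j\}$ satisfies:

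- $X\subseteq\pi(\Pi\times H)$;
- $|\Pi|\,|H|\le C|X|$;
- $\pi$ is injective on $(\Pi+\Pi)\times H$.

Green and Ruzsa [10] place $X$ in a coset progression of bounded rank and size $O(|X|)$. It can be made symmetric because $X\subseteq X-X$. Tao and Vu [20] place a symmetric coset progression in a 2-proper one of no larger rank and comparable size, which gives the injectivity.

**Fact 3.** If $Z$ is a non-empty subset of a finite abelian group $G$, then some non-empty sum of at most $\lceil|G|/|Z|\rceil$ elements of $Z$, with repetitions allowed, is zero.

This follows from Scherk's theorem [19]: if $0\in A\cap B$ and $0+0$ is the only representation of $0$ in $A+B$, then $|A+B|\ge|A|+|B|-1$. If no non-empty sum of at most $j$ elements of $Z$ vanishes, then by induction the $j$-fold sumset of $Z\cup\{0\}$ has at least $j|Z|+1$ elements.

**Fact 4** (cap covering [1, 2]). A *cap* of a convex body is its intersection with a closed half-space that meets its interior. For every convex body in $\mathbb R^d$ there is a $C$ such that, for all sufficiently small $t>0$, its boundary is covered by at most $Ct^{-(d-1)/(d+1)}$ caps, each of volume at most $Ct$.

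This combines the economic cap covering theorem with the bound $O(t^{2/(d+1)})$ on the volume of the union of all caps of volume $t$. It is trivial for $d=1$.

**Fact 5** (Rogers and Shephard [18]). Every convex body $A\subset\mathbb R^n$ satisfies $\operatorname{vol}(A-A)\le\binom{2n}{n}\operatorname{vol}A$.
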